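\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Greedy Recommendation is Constant-Competitive\\ under Arbitrary Correlation and Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential recommendation when the set of categories relevant to a user is drawn from an arbitrary known prior and the feedback is noisy. Relevant categories produce feedback from one known distribution, and irrelevant categories from another. This is a Bayesian multi-armed bandit with arbitrarily dependent arms. The Gittins index theorem does not apply to it, and computing an optimal policy is NP-hard.

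We prove that the naive greedy policy, which always shows the category most likely to be relevant, has regret within an absolute constant factor of the fully adaptive Bayes-optimal policy. The constant does not depend on the prior, the noise, the horizon or the number of categories. We also prove that its regret is at most $4$ times the optimum plus $5\ell$, where $1/\ell$ is the squared Hellinger distance between the two feedback distributions. No polynomial-time policy improves the factor $4$ unless $\mathrm{P}=\mathrm{NP}$.

The same analysis determines the order of the optimal regret for every prior. It shows that greedy earns a $1/(1+\beta)$ fraction of the optimal $\beta$-discounted payoff, and it extends to noise that varies across categories.
\end{abstract}

\section{Introduction}

A recommendation serves the user now and also teaches the system what to show next. When preferences for different categories are independent and the future is discounted geometrically, the Gittins index balances these two purposes exactly \cite{gittins}. Collaborative filtering, however, is useful because preferences are dependent. In addition, a single response rarely settles whether a category suits the user, as the following settings illustrate.
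\begin{itemize}
\item Music: a listener skips some songs from a genre she enjoys. Each skip is weak evidence against that genre, and it also changes the odds for related genres.
\item Advertising: a relevant advertisement may be clicked $2\%$ of the time and an irrelevant one $1\%$ of the time. Hundreds of impressions are needed to tell them apart.
\end{itemize}

Kamble, Fawaz and Silveira \cite{kfs} modeled the dependence by a prior over user types and a binary relevance matrix. They assumed exact feedback and proved payoff guarantees for greedy policies. In their simulations these policies were much closer to optimal than the guarantees predict. The underlying question is how much a sophisticated plan of exploration can gain over simply showing the most promising category.

We answer this question up to a constant factor, for arbitrary relevance matrices, priors and feedback noise, provided that categories do not run out of products. Our main criterion is regret, the expected number of irrelevant recommendations. In a long session almost all recommendations of a reasonable policy are relevant, so a multiplicative guarantee on regret says much more than one on payoff. Write $R_T$ for the regret over $T$ opportunities and $\Gamma$ for the greedy policy. Our main results are that, for every policy $\psi$ and every $T$,
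\[
R_T(\Gamma)\le C\,R_T(\psi)\qquad\text{and}\qquad R_T(\Gamma)\le 4R_T(\psi)+5\ell .
\]
Here $C$ is an absolute constant, and $\ell$ is roughly the number of responses needed to test one category. The factor $4$ is the best possible in polynomial time unless $\mathrm P=\mathrm{NP}$. Our value of $C$ is large, and we do not know whether $C=4$ is valid.

The difficulty lies in the benchmark. With exact feedback an optimal policy is just an ordering of the categories. With noise it may interleave tests, abandon them, and pool weak evidence across categories, and its decision tree can be exponentially large. We avoid describing this tree by running every policy on a fictitious user who finds nothing relevant. On this user greedy decomposes into excursions of a random walk, while potential functions limit how fast any rival can rule out a type.

\subsection{Related work}

Greedy is known to be exactly optimal for some special priors. Feldman \cite{feldman} proved this for two arms with two known distributions in unknown order; see also \cite{keener,clz}. Rodman \cite{rodman} extended his theorem to many arms with one distinguished arm. Banks and Sundaram \cite{bs} treated independent arms with two possible distributions and geometric discounting. We keep the two distributions and allow any prior. For exact feedback, \cite{kfs} proves that naive greedy earns a $(1-\beta^{L_{\min}})/(1+\beta-\beta^H)$ fraction of the optimal payoff when there are $H$ categories with at least $L_{\min}$ products each. Theorem~\ref{thm:payoff} shows that the limiting value $1/(1+\beta)$ holds under arbitrary noise.

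Other work on dependent arms exploits a particular structure \cite{pandey,mrt} or bounds the growth of regret \cite{latent,lm}. Our aim is a constant-factor comparison with the optimal policy on each instance. Guha and Munagala \cite{gm} conjectured a guarantee of this kind for Thompson sampling, and Sellke and Valiant \cite{sv} recently proved it: Thompson sampling makes at most twice the expected number of mistakes of any policy. Their theorem allows general reward distributions but requires independent arms. Ours allows arbitrary dependence but requires two distributions. Some restriction is necessary, since greedy can have linear regret for general priors \cite{bhss}.

With exact feedback our problem is min-sum set cover. There greedy is a $4$-approximation \cite{barnoy,flt}, and any smaller constant is NP-hard \cite{flt}. Golovin and Krause \cite{gk} extended the factor $4$ to adaptive submodular objectives. Their diminishing-returns condition fails here, because encouraging feedback can make a category more valuable. For Pandora's box with correlated values, a constant factor is known against policies with a fixed order of inspection \cite{cgttz}, while the polynomial-time guarantee of \cite{cgmt} against fully adaptive policies is logarithmic.

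We borrow several ideas. Lemma~\ref{lem:cover} is a stochastic form of the min-sum set cover argument in \cite{barnoy,flt}. The running minimum in Lemma~\ref{lem:h} is in the spirit of Weber's prevailing charge \cite{weber}, and the efficiency of the one-sided likelihood ratio test that it expresses is classical \cite{lorden}. Recursions over geometric time scales, as in Theorem~\ref{thm:const}, are standard for latency problems \cite{inz}.

\subsection{Structure of the paper}

Section~\ref{sec:model} gives the model and Section~\ref{sec:char} the structural lemmas. Section~\ref{sec:approx} states the guarantees, and Section~\ref{sec:limits} shows which of their features cannot be improved. Section~\ref{sec:disc} concludes. All proofs are in the appendix.

\section{Model}\label{sec:model}

There are $H$ categories. We identify the type of a user with the set $S\subseteq[H]$ of categories relevant to her, that is, with a row of the relevance matrix. The type is hidden and is drawn from a known prior $p$, on which we make no assumption.

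At each opportunity $t=0,1,2,\dots$ the system shows a new product from a category $a_t$ and observes feedback $Y_t$. Unlike \cite{kfs}, we assume that no category is exhausted during a session. Given the type, the past and $a_t=j$, the feedback has law $F_j$ if $j\in S$ and law $G_j$ otherwise. The laws $F_j\ne G_j$ are known and have densities $f_j,g_j$ with respect to some measure. They may describe clicks, ratings or viewing times, and they need not have the same support. Put
\[
\ell_j=\Big(1-\int\sqrt{f_jg_j}\Big)^{-1}\in[1,\infty),\qquad \ell_{\max}=\max_j\ell_j .
\]
The noise is \emph{common} if $(F_j,G_j)=(F,G)$ for all $j$. This is our main case, and in it we drop the subscripts. Exact feedback is the case $F=\delta_1$, $G=\delta_0$, for which $\ell=1$.

\subsection{Relevance maximization}

A policy $\psi$ chooses $a_t$ from the past observations, possibly at random. Let $\PP_S$ be the law of the session for type $S$. The regret and the discounted payoff are
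\[
R_T(\psi)=\sum_Sp(S)\sum_{t<T}\PP_S(a_t\notin S),\qquad
V_\beta(\psi)=\sum_Sp(S)\sum_{t\ge0}\beta^t\,\PP_S(a_t\in S).
\]
Let $R_T^*=\inf_\psi R_T(\psi)$. The payoff $V_\beta$ is the objective of \cite{kfs}, in which the user stays for another opportunity with probability $\beta$.

The greedy policy $\Gamma$ shows a category that maximizes
\[
\Pr(j\in S\mid\text{past})\,/\,\ell_j .
\]
It breaks ties in favor of the category shown last, and otherwise by label. Under common noise it simply shows the category most likely to be relevant. It does not need to know the horizon, and with $N$ listed types each step takes $O(NH)$ arithmetic operations.

\medskip\noindent{\bf Example: two-level bandits.} Let the feedback be a reward, with mean $\mu_F$ under $F$ and $\mu_G<\mu_F$ under $G$. If $p(\emptyset)=0$, the usual Bayesian regret is $(\mu_F-\mu_G)R_T$. The type $\emptyset$ contributes nothing to the usual regret and does not affect the choices of $\Gamma$, so it can be removed by conditioning. Feldman's problem is the case in which $p$ is supported on $\{1\}$ and $\{2\}$.

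\medskip\noindent{\bf Example: min-sum set cover.} Suppose $p(\emptyset)=0$. Let $\chi(p)$ be the minimum, over orderings of the categories, of the expected position of the first relevant category. With exact feedback, $R^*_T=\chi(p)-1$ for $T\ge H$.

\section{Characteristics of policies under noisy feedback}\label{sec:char}

From now on, $\PP$ and $\E$ without a subscript refer to the \emph{null user} $S=\emptyset$, whether or not she has positive prior probability. For $U\subseteq[H]$ define
\[
Z_t=\frac{f_{a_t}(Y_t)}{g_{a_t}(Y_t)},\qquad
L_t(U)=\prod_{r<t:\ a_r\in U}Z_r,\qquad
I_t(U)=\#\{r<t:a_r\in U\}.
\]
Given the past and $a_t=j$, the ratio $Z_t$ has mean at most $1$, and $\sqrt{Z_t}$ has mean $1-1/\ell_j$.

For nonnegative weights $w$ on types, write $|w|=\sum_Sw(S)$ and $w[j]=\sum_{S\ni j}w(S)$. A category is \emph{greedy for $w$} if it maximizes $w[j]/\ell_j$. The posterior is proportional to $p(S)L_t(S)$, so $\Gamma$ shows a category that is greedy for these weights. We use the same rule if all weights vanish. Other policies are defined arbitrarily on histories of prior probability zero.

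\subsection{Property 1: While the evidence favors a category, greedy keeps showing it}

Fix a category and let $Z$ denote its likelihood ratio under $\PP$. Let $\Lambda_n$ be the product of the first $n$ terms of an i.i.d.\ sequence of copies of $Z$, with $\Lambda_0=1$. Define
\begin{gather*}
M_n=\min_{0\le r\le n}\Lambda_r,\qquad \tau=\min\{n\ge1:\Lambda_n\le1\},\qquad W=\Lambda_\tau,\\
m=\E\tau,\qquad \alpha=\E[1-W],\qquad u=\sum_{n\ge0}\E M_n .
\end{gather*}
We call the first $\tau$ steps a \emph{run}. We add the category as a subscript to $m,\alpha,u$ when needed.

\begin{lemma}\label{lem:runs}
\begin{enumerate}
\item[(a)] For each category, $1\le m\le u\le\ell$ and $m=\alpha u$.
\item[(b)] Every policy satisfies $\PP_S(a_t\notin S)\ge\E[L_t(S)\one\{a_t\notin S\}]$, and equality holds for $\Gamma$.
\item[(c)] On the null user, $\Gamma$ proceeds in runs $k=0,1,\dots$. Run $k$ starts at a time $\sigma_k$, with weights $w_k(S)=p(S)L_{\sigma_k}(S)$, and shows only one category $b_k$, which is greedy for $w_k$. Given the history $\cG_k$ at time $\sigma_k$, its length and likelihood ratio $(\tau_k,W_k)$ have the law of $(\tau,W)$ for $b_k$.
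\end{enumerate}
\end{lemma}

Run $k$ multiplies the weight of each type containing $b_k$ by $W_k\le1$. The other weights stay constant throughout the run. In particular $p=w_0\ge w_1\ge\cdots$. Put
\[
z_k=|w_k|,\qquad \pi_k=w_k[b_k],\qquad c_k=z_k-\pi_k .
\]
If $k(t)$ denotes the run containing opportunity $t$, then for $\Gamma$,
\begin{equation}\label{eq:greedy}
\sum_Sp(S)\PP_S(a_t\notin S)=\E c_{k(t)},\qquad z_k-z_{k+1}=\pi_k(1-W_k).
\end{equation}

\subsection{Property 2: No policy can rule out a type quickly}

A run takes expected time $m$ and removes an expected fraction $\alpha$ of the weight that it tests. Thus greedy removes weight at rate $1/u$. The following potential shows that no other way of testing has a higher rate. For $0<\beta\le1$ and $x\ge0$, let
\[
h_\beta(x)=\sum_{n\ge0}\beta^n\,\E\min(1,xM_n),\qquad h=h_1 .
\]

\begin{lemma}\label{lem:h}
The function $h_\beta$ is concave and nondecreasing, and $h(1)=u$. Moreover:
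\begin{enumerate}
\item[(a)] $h_\beta(x)\le h_\beta(1)\,x$ and $h_\beta(x)\le1+\beta\,\E h_\beta(xZ)$ for all $x\ge 0$;
\item[(b)] $h(x)\le u(1+\ln x)$ for $x\ge1$, and $h(x)\le\frac54u\sqrt x$ for all $x\ge0$.
\end{enumerate}
\end{lemma}

At the cost of a constant, a single potential works for all feedback laws.

\begin{lemma}\label{lem:phi}
Let $\varphi(x)=2x/(1+x)$. For every category and every $x\ge0$, we have $\varphi(x)-\E\varphi(xZ)\le4/\ell$.
\end{lemma}

\subsection{A covering inequality}

The next lemma connects the two properties. In our applications, $\Phi(s)$ measures the prior mass that a rival policy has not ruled out by time $s$.

\begin{lemma}\label{lem:cover}
Let $\gamma\ge1$ and let $\Phi:[0,\infty)\to[0,\infty)$ be nonincreasing. Suppose that
\begin{equation}\label{eq:cover}
|w|-\Phi(s)\le\gamma s\,w[b]/u_b
\end{equation}
whenever $s\ge0$, $0\le w\le p$, and $b$ is greedy for $w$. Then $R_T(\Gamma)\le4\gamma\int_0^T\Phi(s)\,ds$ for every integer $T\ge\ell_{\max}$.
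\end{lemma}

\section{Approximately optimal policies}\label{sec:approx}

\subsection{Policy 1: Naive Greedy}

In this subsection the noise is common. The prior and the pair $(F,G)$ are arbitrary.

\begin{theorem}\label{thm:four}
For every policy $\psi$ and every $T$, $\ R_T(\Gamma)\le4R_T(\psi)+5\ell$.
\end{theorem}

The additive term matters when the feedback is weak or when some category is very likely to be relevant. The optimal regret can then be far smaller than $\ell$. Greedy remains competitive in these cases too.

\begin{theorem}\label{thm:const}
There is an absolute constant $C$ such that $R_T(\Gamma)\le C\,R_T(\psi)$ for every policy $\psi$ and every $T$.
\end{theorem}

The proof gives $C=3\cdot10^7$, which we have not tried to optimize. Both theorems hold for all $T$ with the same policy $\Gamma$. They therefore also hold for $T=\infty$, and for any random session length that is independent of the type and the feedback.

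The obstacle in Theorem~\ref{thm:const} is that a rival may, on the null user, move to categories that are irrelevant to a very likely type. It pays almost nothing for this if it has first collected strong evidence against that type. We therefore stop the rival when its total likelihood ratio falls below a level $x$. We choose $x$ so that the rival is rarely stopped, while greedy, given a constant factor more time, usually reaches $x^3$. For each type, either greedy has then reduced its weight by a factor $x^2$, or greedy collected much of its evidence while making mistakes on that type. The first case is charged to the rival. The second is absorbed in a recursion for greedy's own regret.

\begin{theorem}\label{thm:payoff}
For every policy $\psi$ and every $\beta\in(0,1)$, $\ V_\beta(\Gamma)\ge V_\beta(\psi)/(1+\beta)$.
\end{theorem}

The analysis also determines the order of the optimal regret. The noise and the correlation enter as separate factors.

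\begin{corollary}\label{cor:value}
If $p(\emptyset)=0$, then $\frac14u\chi(p)-\frac32\ell\le R^*_\infty\le R_\infty(\Gamma)\le4u\chi(p)$. Also $\ell/17\le u\le\ell$. Hence $R^*_\infty+\ell=\Theta(\ell\,\chi(p))$, with absolute constants.
\end{corollary}

\subsection{Policy 2: Weighted Greedy}

When the noise varies across categories, $\Gamma$ weights the probability that category $j$ is relevant by the informativeness $1/\ell_j$ of its feedback.

\begin{theorem}\label{thm:het}
For every prior, all pairs $(F_j,G_j)$, every policy $\psi$ and every $T$,
\[
R_T(\Gamma)\le32R_T(\psi)+16\ell_{\max}.
\]
\end{theorem}

\section{Limits of the guarantees}\label{sec:limits}

Call a policy \emph{efficient} if a deterministic polynomial-time algorithm computes its next category from the listed types and their probabilities, the feedback laws, the horizon in unary, and the history.

\begin{theorem}\label{thm:hard}
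Assume $\mathrm P\ne\mathrm{NP}$. The following hold even for binary feedback.
\begin{enumerate}
\item[(a)] There are no constants $\varepsilon>0$ and $C'$ for which an efficient policy guarantees $R_T\le(4-\varepsilon)R_T^*+C'\ell$ under common noise.
\item[(b)] If the noise may vary across categories, no efficient policy guarantees $R_T\le\frac15(\ln N)R_T^*$ on all instances with a sufficiently large number $N$ of types.
\end{enumerate}
\end{theorem}

Part (a) is a short consequence of \cite{flt} and shows that the factor in Theorem~\ref{thm:four} is optimal. Part (b) shows that Theorem~\ref{thm:het} needs an additive term, and that Theorem~\ref{thm:const} needs common noise.

It also matters that the feedback on a category depends on the type only through the relevance of that category. Take $2^d$ equally likely types, each with its own single relevant category and exact feedback. Add $d$ categories that are relevant to nobody, each of whose feedback reveals one bit of the type. In a long session naive greedy has regret $(2^d-1)/2$, whereas regret $d$ is achievable.

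\section{Discussion and Conclusions}\label{sec:disc}

When relevance is binary, noise is common and products are plentiful, planned exploration can reduce regret by at most a constant factor, whatever the correlation between categories. Once the optimal regret is large compared with the cost of testing one category, this factor is at most $4+o(1)$. No efficient policy has a better worst-case factor unless $\mathrm P=\mathrm{NP}$.

The main open question is the best constant in Theorem~\ref{thm:const}, and in particular whether it is $4$. Our results do not cover categories that run out of products, or arms whose reward distribution can take more than two values.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:runs}}
\begin{proof}
(a) Since $M_n\le\min(1,\Lambda_n)\le\sqrt{\Lambda_n}$, we have $u\le\sum_n(1-1/\ell)^n=\ell$. Since $M_n=1$ for $n<\tau$, we have $1\le m\le u$. Finally, $M_{\tau+n}=WM'_n$, where $M'$ is a copy of $M$ independent of $(\tau,W)$. Hence $u=m+u\,\E W$, that is, $m=\alpha u$.

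(c) Suppose that $b$ is greedy for $w$, and that the feedback on $b$ since then has total likelihood ratio $x>1$. The new weights satisfy $w'[b]=xw[b]$ and $w'[j]\le xw[j]$ for every $j$. So $b$ is still greedy, and the tie rule selects it. Thus $\Gamma$ shows $b$ at least until this ratio is at most $1$. At that point we start a new run, possibly with the same category. The law of the run follows because the null user's feedback on $b$ is i.i.d.\ with law $G_b$.

(b) On histories in which $g_{a_r}(Y_r)>0$ for all $r<t$, the density of $\PP_S$ with respect to $\PP$ is $L_t(S)$. This gives the inequality. For equality we check that $\Gamma$ almost surely makes no mistake after receiving feedback on a category $b$ with $g_b(Y)=0$. Such feedback proves that $b\in S$. Up to scaling, it deletes the weights of the types that do not contain $b$ and preserves the others, so $b$ remains greedy. Further feedback on $b$ leaves the posterior unchanged. Hence $\Gamma$ shows $b$ forever.
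\end{proof}

\subsection{Proof of Lemma~\ref{lem:h}}
\begin{proof}
Each summand of $h_\beta$ is concave and nondecreasing. As $M_n\le1$, we have $h_\beta(1)=\sum_n\beta^n\E M_n$. This gives $h(1)=u$ and $h_\beta(x)\le h_\beta(1)x$. Also $M_{n+1}\le\Lambda_1M_n'$, with $M'$ a copy of $M$ independent of $\Lambda_1$. Separating the term $n=0$ gives the second inequality of (a).

For (b), let $\lambda(x)=x$ for $x\le1$ and $\lambda(x)=1+\ln x$ for $x>1$. This function is concave, and $x\lambda'(x)=\min(1,x)$. Cut the sequence of ratios into successive runs with ratios $W_0,W_1,\dots$, and put $x_k=xW_0\cdots W_{k-1}$. Then $xM_n=x_k$ during run $k$, so $h(x)=m\sum_k\E\min(1,x_k)$. By concavity,
\[
\lambda(x_k)-\lambda(x_{k+1})\ge\min(1,x_k)(1-W_k).
\]
Taking expectations and summing gives $\lambda(x)\ge\alpha h(x)/m=h(x)/u$. To finish, note that $x\le\sqrt x$ on $[0,1]$ and that $1+\ln x\le2\sqrt{x/e}\le\frac54\sqrt x$.
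\end{proof}

\subsection{Proof of Lemma~\ref{lem:phi}}
\begin{proof}
Let $z\ge0$ and $y=xz$. The Cauchy--Schwarz inequality gives $(\sqrt x+\sqrt y)^2\le(1+x)(1+y)$. Therefore
\[
\varphi(x)-\varphi(y)+\varphi'(x)(y-x)=\frac{2(y-x)^2}{(1+x)^2(1+y)}
\le\frac{2x}{1+x}(\sqrt z-1)^2\le2(\sqrt z-1)^2 .
\]
Put $\delta=1-\E Z\ge0$, so that $\E(\sqrt Z-1)^2=2/\ell-\delta$. As $x\varphi'(x)\le1/2$, we obtain
\[
\varphi(x)-\E\varphi(xZ)\le\delta/2+2(2/\ell-\delta)\le4/\ell.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
Define a clock by $t_0=0$ and $t_{k+1}=t_k+m_{b_k}$. Note that $t_{k+1}$ is $\cG_k$-measurable. Let $K=\min\{k:t_k\ge T\}$. By Lemma~\ref{lem:runs}(a), $K\le T$ and $T\le t_K\le T+\ell_{\max}\le2T$. Since $c_k\le z_k$ and $z_k$ is nonincreasing, \eqref{eq:greedy} gives
\begin{equation}\label{eq:Rz}
R_T(\Gamma)\le\E\Big[\sum_{k<K}\tau_kz_k+Tz_K\Big]\le\E\Big[\sum_{k<K}m_{b_k}z_k+t_Kz_K\Big].
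\end{equation}
We also have $\E[z_k-z_{k+1}\mid\cG_k]=m_{b_k}\pi_k/u_{b_k}$. Apply \eqref{eq:cover} to $w_k$ with $s=t_{k+1}/(2\gamma)$, and multiply by $2m_{b_k}$:
\[
2m_{b_k}z_k-2m_{b_k}\Phi\Big(\frac{t_{k+1}}{2\gamma}\Big)\le t_{k+1}\,\E[z_k-z_{k+1}\mid\cG_k].
\]
Sum over $k<K$ and take expectations, using $\{k<K\}\in\cG_k$. Summation by parts gives
\[
\sum_{k<K}t_{k+1}(z_k-z_{k+1})=\sum_{k<K}m_{b_k}z_k-t_Kz_K .
\]
Hence the right side of \eqref{eq:Rz} is at most
\[
2\,\E\sum_{k<K}m_{b_k}\Phi\Big(\frac{t_{k+1}}{2\gamma}\Big)\le2\int_0^{2T}\Phi\Big(\frac t{2\gamma}\Big)dt\le4\gamma\int_0^T\Phi(s)\,ds.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:four} and~\ref{thm:het}}\label{app:four}
\begin{proof}
We may assume $T\ge\ell_{\max}$, since $R_T(\Gamma)\le T$. Make the following choices.
\[
\begin{array}{l|ccccc}
 & \phi & \kappa_j & \gamma & C_1 & C_2\\\hline
\text{Theorem~\ref{thm:four}} & h/u & 1/u & 1 & 1 & 5/4\\
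\text{Theorem~\ref{thm:het}} & \varphi & 4/\ell_j & 4 & 2 & 1
\end{array}
\]
By Lemmas~\ref{lem:h} and~\ref{lem:phi}, in both cases $\phi$ is nonnegative, concave and nondecreasing, and
\[
\phi(1)=1,\qquad \phi(x)\le\min(C_1x,\,C_2\sqrt x),\qquad \phi(x)-\E\phi(xZ)\le\kappa_j\ \text{ for category } j.
\]
Moreover, if $b$ is greedy for $w$, then $\max_j\kappa_jw[j]\le\gamma w[b]/u_b$. In the second row this uses $u_b\le\ell_b$.

Run $\psi$ on the null user. Put $\Phi(t)=\sum_Sp(S)\E\phi(L_t(S))$ for integer $t$, and interpolate linearly. By Jensen's inequality, $\Phi$ is nonincreasing. Since $L_t(S)$ changes only when a category in $S$ is shown,
\[
1-\E\phi(L_t(S))\le\sum_{j\in S}\kappa_j\,\E I_t(\{j\}).
\]
Multiply by $w(S)$, where $0\le w\le p$, and sum over $S$. As $\sum_jI_t(\{j\})=t$, we get
\[
|w|-\Phi(t)\le t\max_j\kappa_jw[j].
\]
Thus \eqref{eq:cover} holds at the integers, and by linearity for all $s\ge0$.

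It remains to bound the integral of $\Phi$. The conditional expected decrease of $\sqrt{L_t(S)}$ at step $t$ is $\sqrt{L_t(S)}\,\one\{a_t\in S\}/\ell_{a_t}$. Hence $\sum_t\E[\sqrt{L_t(S)}\,\one\{a_t\in S\}]\le\ell_{\max}$. Use $\phi(x)\le C_1x$ when $a_t\notin S$, and $\phi(x)\le C_2\sqrt x$ when $a_t\in S$. With Lemma~\ref{lem:runs}(b), this yields
\begin{equation}\label{eq:intPhi}
\int_0^T\Phi(s)\,ds\le\sum_{t<T}\Phi(t)\le C_1R_T(\psi)+C_2\ell_{\max}.
\end{equation}
Lemma~\ref{lem:cover} now gives both theorems.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

The noise is common, so the pairs $(\tau_k,W_k)$ are i.i.d.\ and $c_k=\min_j\sum_{S\not\ni j}w_k(S)$. In particular, $c_k$ is nonincreasing. Write $\bar c_k=\E c_k$.

Fix $\psi$ and $T$, and let $R=R_T(\psi)$. For $\psi$ running on the null user, put
\[
r_t(S)=\E[L_t(S)\one\{a_t\notin S\}],\qquad r_t=\sum_Sp(S)r_t(S).
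\]
Then $\sum_{t<T}r_t\le R$ by Lemma~\ref{lem:runs}(b). Given an integer $1\le s\le T$ and a level $x\in[0,1)$, stop $\psi$ at time
\[
\nu=s\wedge\min\{t:L_t([H])<x\},
\]
and define
\[
q(j)=\E I_\nu(\{j\}),\qquad A(S)=\sum_{j\in S}q(j),\qquad B(S)=\sum_{j\notin S}q(j)\le s .
\]
These are deterministic numbers, so no coupling of $\psi$ with $\Gamma$ is needed. We first relate them to the regret of $\psi$.

\begin{lemma}\label{lem:rival}
\begin{enumerate}
\item[(a)] $x\sum_Sp(S)B(S)\le3\big(1+8(s-1)/\ell\big)R$.
\item[(b)] Suppose that $s$ is even, $s\ge\ell$ and $\PP(\nu<s)\le1/8$. Then the set $D=\{S:A(S)<\ell/16\}$ satisfies $p(D)\le\frac{16}s\sum_{s/2\le t<s}r_t$.
\item[(c)] $c_0\min(T,\ell)\le1008R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a bounded stopping time $\rho$ and $U\subseteq[H]$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:stop}
1-\E\varphi(L_\rho(U))\le4\,\E I_\rho(U)/\ell .
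\end{equation}
The function $\frac{1+y}2-\varphi(y)=\frac{(1-y)^2}{2(1+y)}$ is nonnegative. It is at least $1/2$ for $y\ge3$ and at least $1/6$ for $y\le1/3$. Since $\E L_\rho(U)\le1$, it follows that
\begin{equation}\label{eq:tails}
\PP(L_\rho(U)\ge3)\le8\,\E I_\rho(U)/\ell,\qquad \PP(L_\rho(U)\le\tfrac13)\le24\,\E I_\rho(U)/\ell .
\end{equation}

(a) Fix $S$. Let $\eta\ge1$ be the first time at which $L_t(S^c)\ge3$, and let $B'=\E I_{\eta\wedge\nu}(S^c)$. For $t<\eta\wedge\nu$ we have $L_t(S)L_t(S^c)\ge x$, and hence $L_t(S)\ge x/3$. So $xB'\le3\sum_{t<s}r_t(S)$. By \eqref{eq:tails} with $\rho=\eta\wedge\nu$,
\[
B(S)\le B'+(s-1)\PP(\eta<\nu)\le\big(1+8(s-1)/\ell\big)B'.
\]
Combine the two bounds and average over $S$.

(b) Let $S\in D$ and $t<s$. By \eqref{eq:stop}, $\E\varphi(L_{t\wedge\nu}(S))\ge3/4$. Since $\PP(\nu\le t)\le1/8$ and $\varphi(y)\le\min(2,2y)$,
\[
\tfrac12\le\E[\varphi(L_t(S))\one\{\nu>t\}]\le2r_t(S)+2\,\PP(a_t\in S,\ \nu>t).
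\]
Summing over $s/2\le t<s$ gives $s/4\le2\sum_{s/2\le t<s}r_t(S)+2A(S)$. As $2A(S)\le s/8$, the last sum is at least $s/16$. Multiply by $p(S)$ and sum over $D$.

(c) Take $x=1/3$ and $s=\min(T,\lceil\ell/48\rceil)$, so that $s-1\le\ell/48$. By \eqref{eq:tails} with $\rho=\nu\wedge(s-1)$ and $U=[H]$, we have $\PP(\nu<s)\le1/2$. Thus $\sum_jq(j)=\E\nu\ge s/2$. Every category is irrelevant with prior probability at least $c_0$, so $\sum_Sp(S)B(S)\ge c_0s/2$. Part (a) now gives $c_0s\le21R$. Finally, $\min(T,\ell)\le48s$.
\end{proof}

Next we choose the level $x$. The variable $\ln W$ may have very heavy tails, or equal $-\infty$. We therefore measure evidence by an auxiliary variable $\xi$ that is adapted to the time scale.

\begin{lemma}\label{lem:level}
Let $s,n$ be integers with $\ell\le s\le T$ and $nm\ge2000s$. There are a level $0\le x\le e^{-300s/\ell}$ and a variable $\xi\in[0,1]$, which is a function of $W$ and an independent coin, such that:
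\begin{enumerate}
\item[(a)] $\E[1-\xi]=6/n$;
\item[(b)] for any finite collection of realizations $(W_k,\xi_k)$, if $\prod\xi_k\le e^{-2}$ then $\prod W_k\le x^2$;
\item[(c)] $\PP(\nu<s)\le1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $n\alpha=nm/u\ge2000s/\ell>6$. If $\PP(W=0)\ge6/n$, take $x=0$. Use the coin to define $\xi\in\{0,1\}$ so that $\xi$ vanishes with probability $6/n$, and only when $W=0$. Then $\nu=s$, and all the claims hold.

Otherwise, consider the continuous function $\theta\mapsto\E[1-W^\theta]$ on $(0,1]$. It tends to $\PP(W=0)<6/n$ at $0$ and equals $\alpha>6/n$ at $1$. Choose $\theta$ at which it equals $6/n$, and put $\xi=W^\theta$ and $x=e^{-1/\theta}$. Claims (a) and (b) are immediate. From $1-W^\theta\ge\theta(1-W)$ we get $1/\theta\ge n\alpha/6\ge300s/\ell$, which is the bound on $x$.

For (c), observe that the ratios $Z_t$ seen by $\psi$ are i.i.d., whichever categories it shows. Cut this sequence into successive runs, with ratios $W'_0,W'_1,\dots$. Let $K\le s$ be the number of runs that start before time $s$. We claim that
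\begin{equation}\label{eq:count}
m\,\E K\le s+2u\le3s .
\end{equation}
Let $Q_t$ be the ratio accumulated in the current run at time $t$, so that $Q_0=1$ and $Q_{t+1}=\max(1,Q_tZ_t)$. Reversing the order of the first $s$ ratios shows that $Q_s$ has the law of $\max_{r\le s}\Lambda_r$. The maximal inequality for nonnegative supermartingales gives $\PP(Q_s\ge y)\le1/y$, and hence $\E\ln Q_s\le1$. Given $Q_s=y$, the expected time from $s$ until the first $K$ runs are complete is
\[
\sum_{i\ge0}\PP(yM_i>1)\le h(y)\le u(1+\ln y).
\]
So the expected total length of these runs is at most $s+2u$. Wald's identity gives \eqref{eq:count}.

If $\nu<s$, then $\prod_{k<K}W'_k<x$. It follows that
\[
\sum_{k<K}\big(1-(W'_k)^\theta\big)\ge1-\prod_{k<K}(W'_k)^\theta>1-e^{-1}>\tfrac12 .
\]
By Markov's inequality and Wald's identity, $\PP(\nu<s)\le(12/n)\,\E K\le36s/(nm)<1/8$.
\end{proof}

We can now compare the two policies at one time scale.

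\begin{lemma}\label{lem:scale}
Let $s,n$ be integers with $s$ even, $\ell\le s\le T$ and $nm\ge2000s$. Then
\[
\bar c_{3n}\le\frac{\bar c_n}6+\frac{16}s\sum_{s/2\le t<s}r_t+\frac{\ell}{s}\cdot\frac R{nm}.
\]
\end{lemma}

\begin{proof}
Take $x$ and $\xi$ from Lemma~\ref{lem:level}, and define $q,A,B,D$ with these $s$ and $x$. Attach a variable $\xi_k$ to run $k$ of $\Gamma$, and include the coins of earlier runs in $\cG_k$. The event
\[
\cE=\Big\{\prod_{n\le k<2n}\xi_k\le e^{-3}\Big\}
\]
belongs to $\cG_{2n}$ and is independent of $\cG_n$. Markov's inequality gives $\PP(\cE^c)\le e^3(1-6/n)^n\le e^{-3}<1/20$. Since $c_{3n}\le c_n$,
\begin{equation}\label{eq:bad}
\E[c_{3n}\one_{\cE^c}]\le\bar c_n/20 .
\end{equation}

For every $j$ we have $w_k[j]\le w_k[b_k]$. Cancel the types that contain both $j$ and $b_k$, multiply by $q(j)$, and sum over $j$. This gives
\[
\sum_{S\not\ni b_k}w_k(S)A(S)\le\sum_{S\ni b_k}w_k(S)B(S).
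\]
Outside $D$ we have $A(S)\ge\ell/16\ge u/16$, so the left side is at least $\frac u{16}(c_k-p(D))$. Multiplying by $\alpha$, we obtain
\[
\frac m{16}\big(c_k-p(D)\big)\le\sum_SB(S)\,\E[w_k(S)-w_{k+1}(S)\mid\cG_k].
\]
Multiply by $\one_\cE$, take expectations, and sum over $2n\le k<3n$. The right side telescopes and $c_k\ge c_{3n}$, so
\begin{equation}\label{eq:good}
\frac{nm}{16}\big(\E[c_{3n}\one_\cE]-p(D)\big)\le\sum_SB(S)\,\E[w_{2n}(S)\one_\cE].
\end{equation}

Fix $S$ and split the runs $n\le k<2n$ according to whether $b_k\in S$. On $\cE$, at least one of two cases occurs.

{\bf Case 1:} the product of $\xi_k$ over the runs with $b_k\in S$ is at most $e^{-2}$. Then $w_{2n}(S)\le x^2p(S)$ by Lemma~\ref{lem:level}(b).

{\bf Case 2:} the product of $\xi_k$ over the runs with $b_k\notin S$ is at most $e^{-1}$. Then the sum of $1-\xi_k$ over these runs is at least $1/2$.

Since $w_{2n}\le w_k$ for $k<2n$, in both cases
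\[
w_{2n}(S)\one_\cE\le x^2p(S)+2\sum_{n\le k<2n}w_k(S)\one\{b_k\notin S\}(1-\xi_k).
\]
Now use $B(S)\le s$, Lemma~\ref{lem:level}(a), and the independence of $\xi_k$ from $\cG_k$. The right side of \eqref{eq:good} is at most
\[
x^2\sum_Sp(S)B(S)+\frac{12s}n\sum_{n\le k<2n}\bar c_k\le x^2\sum_Sp(S)B(S)+12s\,\bar c_n .
\]
Together with \eqref{eq:bad}, this yields
\[
\bar c_{3n}\le\Big(\frac1{20}+\frac{192s}{nm}\Big)\bar c_n+p(D)+\frac{16x^2}{nm}\sum_Sp(S)B(S).
\]
The coefficient of $\bar c_n$ is at most $0.146<1/6$. Lemma~\ref{lem:rival}(b) bounds $p(D)$. For the last term, Lemma~\ref{lem:rival}(a) and $s\ge\ell$ give
\[
16x^2\sum_Sp(S)B(S)\le432\,(s/\ell)\,e^{-300s/\ell}R\le(\ell/s)R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $s_0=2\lceil\ell/2\rceil\in[\ell,2\ell]$. If $T<s_0$, then $R_T(\Gamma)\le Tc_0\le2016R$ by Lemma~\ref{lem:rival}(c). So assume $T\ge s_0$, and put
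\[
n_0=\lceil2000s_0/m\rceil,\qquad s_i=3^is_0,\qquad n_i=3^in_0,\qquad y_i=n_im\,\bar c_{n_i}.
\]
Since $m\le s_0$, we have $2000s_i\le n_im\le2001s_i$. Lemma~\ref{lem:rival}(c) gives
\[
y_0\le n_0mc_0\le4002\,\ell c_0\le4.1\cdot10^6R .
\]
Let $J$ be the largest index with $s_J\le T$. For $i<J$, Lemma~\ref{lem:scale} gives
\[
y_{i+1}\le\frac{y_i}2+48\cdot2001\sum_{s_i/2\le t<s_i}r_t+3^{1-i}R .
\]
The intervals $[s_i/2,s_i)$ are disjoint subsets of $[0,T)$. Summing over $i<J$ therefore gives
\[
\sum_{i\le J}y_i\le2y_0+2\cdot10^5R .
\]
Finally, use \eqref{eq:greedy}, the monotonicity of $c_k$, and $T<3s_J\le n_Jm$:
\[
R_T(\Gamma)\le m\sum_{k<n_J}\bar c_k+T\bar c_{n_J}\le n_0mc_0+2\sum_{i<J}y_i+y_J
\le5n_0mc_0+4\cdot10^5R\le3\cdot10^7R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:payoff}}
\begin{proof}
Let $d=\E\beta^\tau\le\beta$, $d'=\E[\beta^\tau W]\le d$ and $u_\beta=h_\beta(1)$. Splitting the series for $u_\beta$ at $\tau$ gives $u_\beta=\frac{1-d}{1-\beta}+d'u_\beta$. Hence $(1-\beta)u_\beta=\frac{1-d}{1-d'}$.

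For the policy $\psi$, let $v(S)=(1-\beta)\sum_t\beta^t\PP_S(a_t\in S)\in[0,1]$. As $h_\beta$ is bounded,
\[
u_\beta=\sum_t\beta^t\,\E\big[h_\beta(L_t(S))-\beta h_\beta(L_{t+1}(S))\big].
\]
By Lemma~\ref{lem:h}(a), the conditional mean of the bracket is at most $1$ if $a_t\in S$, and at most $(1-\beta)u_\beta L_t(S)$ otherwise. Lemma~\ref{lem:runs}(b) then gives
\[
u_\beta\le\sum_t\beta^t\PP(a_t\in S)+u_\beta(1-v(S)),
\]
that is, $v(S)\le u_\beta^{-1}\sum_t\beta^t\PP(a_t\in S)$. Split the prior as $w_k+(p-w_k)$. Apply this bound to the first part and $v(S)\le1$ to the second. For every $k$ and every realization of $w_k$, we get
\begin{equation}\label{eq:pay}
(1-\beta)V_\beta(\psi)\le\frac{1-d'}{1-d}\,\pi_k+1-z_k .
\end{equation}

For a sequence $X_k$ indexed by the runs of $\Gamma$, write $\langle X\rangle=(1-d)\sum_k\E[\beta^{\sigma_k}X_k]$. Then $\langle1\rangle=1$. We have $1-z_k=\sum_{i<k}\pi_i(1-W_i)$, and for $i<k$,
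\[
\E[\beta^{\sigma_k}\pi_i(1-W_i)]=\E[\beta^{\sigma_i}\pi_i]\,(d-d')\,d^{k-i-1}.
\]
Thus $\langle1-z\rangle=\frac{d-d'}{1-d}\langle\pi\rangle$. By \eqref{eq:greedy},
\[
(1-\beta)V_\beta(\Gamma)=1-\langle z-\pi\rangle=\frac{1-d'}{1-d}\langle\pi\rangle .
\]
Applying $\langle\cdot\rangle$ to \eqref{eq:pay}, we conclude that
\[
V_\beta(\psi)\le\Big(1+\frac{d-d'}{1-d'}\Big)V_\beta(\Gamma)\le(1+d)V_\beta(\Gamma)\le(1+\beta)V_\beta(\Gamma).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:value}}
\begin{proof}
Take an ordering that attains $\chi(p)$. Let $\Psi(i)$ be the prior probability that none of its first $i$ categories is relevant, with $\Psi(i)=0$ for $i\ge H$, and interpolate linearly. For $0\le w\le p$ we have $|w|-\Psi(s)\le s\max_jw[j]$. So $\Psi(s/u)$ satisfies \eqref{eq:cover} with $\gamma=1$. Letting $T\to\infty$ in Lemma~\ref{lem:cover} gives $R_\infty(\Gamma)\le4u\sum_{i\ge0}\Psi(i)=4u\chi(p)$.

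For the lower bound, fix $\psi$ and let $\Phi$ be the function built from $h/u$ in Section~\ref{app:four}. Then $|w|-\Phi(us)\le s\max_jw[j]$. This is \eqref{eq:cover} for the same prior with exact feedback, where every policy has regret at least $\chi(p)-1$. Lemma~\ref{lem:cover} in that model, together with \eqref{eq:intPhi}, gives
\[
\chi(p)-1\le\frac4u\int_0^\infty\Phi(s)\,ds\le\frac{4R_\infty(\psi)+5\ell}u .
\]
As $u\le\ell$, we get $R_\infty(\psi)\ge\frac14u\chi(p)-\frac32\ell$.

Finally, let $\rho$ be the first $n$ with $\Lambda_n\le1/3$. Then $\E\rho\le h(3)\le u(1+\ln3)$. Apply \eqref{eq:stop} at $\rho\wedge n$ and let $n\to\infty$. Since $\varphi(1/3)=1/2$, this gives $1/2\le4\,\E\rho/\ell$. Hence $\ell\le8(1+\ln3)u\le17u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
We use two published results. For every $\varepsilon>0$, it is NP-hard to approximate min-sum set cover within $4-\varepsilon$ \cite{flt}, and to approximate set cover on $n$ elements within $(1-\varepsilon)\ln n$ \cite{ds}.

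(a) Suppose that such a policy exists. We may assume $\varepsilon\le3$ and $C'>0$. View the elements of a min-sum set cover instance as equally likely types and its sets as categories. Use exact feedback and $T=H$. Follow the policy along the all-zero history, delete repeated categories, and append the missing ones. The resulting ordering has average cover time at most $1+R_H\le(4-\varepsilon)\chi+C'$, where $\chi$ is the optimum.

To remove the additive term, try all choices of the first $k=\lceil2C'/\varepsilon\rceil$ sets in order. Apply the procedure above to the uncovered elements, and keep the best ordering found. An optimal prefix leaves at most a fraction $\chi/k$ of the elements uncovered, by Markov's inequality. So the best ordering costs at most $(4-\varepsilon)\chi+C'\chi/k\le(4-\varepsilon/2)\chi$, contradicting \cite{flt}.

(b) Take a set cover instance with $n$ elements and optimum $k^*\le n$, where $n$ is large. Each set is a category with exact feedback. Each element is a type of probability $1/(2n)$, for which the sets containing it are relevant. Add one type of probability $1/2$, for which only a new category $\star$ is relevant. Thus $N\le n+1$, and we may assume equality by merging elements that lie in the same sets. Let $T=n^4$, $G_\star=\delta_0$ and $F_\star=\mathrm{Bernoulli}(1/(2T))$.

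One policy shows an optimal cover, stays with any category that returns $1$, and otherwise moves to $\star$. Hence $R_T^*\le k^*$. Suppose that an efficient policy has regret at most $\frac15k^*\ln N$. Let $\mathcal C$ be the family of sets that it shows along the all-zero history of length $T$. An element not covered by $\mathcal C$ would generate this history and contribute regret $T/(2n)>\frac15k^*\ln N$. So $\mathcal C$ is a cover. The added type generates the same history with probability at least $1/2$, so the regret is at least $|\mathcal C|/4$. Therefore $|\mathcal C|\le\frac45k^*\ln(n+1)$, contradicting \cite{ds}.
\end{proof}

\end{document}
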